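# On Repeated Games Played by an Uninformed Player Who Sees Only His Bank Statements

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite matrix game is repeated infinitely often. Player I knows only the number of his strategies, which is at least two. He observes neither his payoffs nor his opponent's moves. On certain dates he receives a statement: an interval, selected by the opponent, that contains his average payoff so far.

Suppose that the intervals have length at most Δ and that the ratio of consecutive dates tends to one. We describe a strategy under which, in every game and with probability one, the liminf of the average payoff is at least the value minus 3Δ. No smaller loss can be guaranteed with probability one in all games, even with a statement after every stage. If the dates are fixed in advance and their ratio does not tend to one, then no constant bound on the loss can be so guaranteed, even with exact statements. We also give upper and lower bounds for arbitrary families of intervals.

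## 1. Introduction

Two opposite assumptions have been made about what an uninformed player learns of his payoffs. In the theory of Aumann and Maschler [2] he learns nothing of them. Megiddo [9] describes this player as holding a bank account for which no statements are sent. In Megiddo's own model, as in that of Baños [4], the player sees each payoff as it is made, and can then guarantee the value of a game of which he initially knows nothing. We ask what happens in between. How often must statements be sent, and what does it cost the player if they are inaccurate?

Later work has relied largely on regret minimization. Rates of convergence were obtained by Auer et al. [1] and, in several models with an unbiased observation of every payoff, by Ito et al. [8] and Zhang [12]. Observations of individual stages may also be delayed [5] or rare [7]. The models closest to ours are those of Cesa-Bianchi, Gentile and Mansour [6] and of Wan, Sun and Zhang [11]. There, payoffs are pooled over a bounded number of stages, so that the balance is always known up to a bounded error.

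Regret cannot be kept small from statements alone. The following is essentially an example from [11]. The game is

$$\begin{bmatrix}1&0&0&1\\0&1&0&1\end{bmatrix},$$

and the exact balance is announced after every even stage. Player II selects one of the first two columns and uses it at all odd stages. At each even stage he uses the constant column that makes the last two payoffs add up to one. The statements reveal nothing. For one of the two selections, player I therefore falls behind his best row by 1/4 per stage in expectation.

In this paper we determine how much of the *value* can nevertheless be guaranteed. If the statements locate the average payoff within an interval of length Δ, one might expect to lose Δ. With sufficiently frequent statements, and with Megiddo's requirement of probability one, the answer is 3Δ.

The three parts of this loss have different causes. First, a satisfactory statement may conceal a loss of Δ. Second, the player must keep experimenting, since any finite evidence against a better game might be bad luck. He cannot afford to abandon an experiment until the statements have fallen by Δ. Third, the strategy to which he then retreats cannot be verified either. We show that an opponent can combine the three losses, and that a fourth can be prevented.

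We take from [9] the idea of testing a list of mixed strategies against the payoffs they promise; a related idea appears in [10]. The idea of keeping the observed account identical in different environments appears in [11]. To our knowledge, the question of interval statements has not been studied before.

## 2. The strategy

The game is a real $r\times c$ matrix $G$, $r\ge2$, with value $v(G)$. Player I chooses rows and maximizes. Let $X_t$ be his payoff at stage $t$, and put
$$B_t=X_1+\dots+X_t,\qquad A_t=B_t/t,\qquad B_0=0.$$
After certain stages $t_1<t_2<\dots$, called *dates*, player I receives a *statement*. This is an interval containing $A_t$, with possibly infinite endpoints $L_t\le U_t$. The dates are *regular* if there are infinitely many and $t_{k+1}/t_k\to1$.

Player I knows $r$, recalls his own rows and the statements, and uses a behavior strategy. Player II knows $G$, player I's strategy and all past moves. Player I *guarantees* a number $w$ in $G$ if $\liminf A_t\ge w$ with probability one, whatever player II does.

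A *scale* $\mathcal I$ is a family of nonempty intervals covering the real line. Player II decides which true statement from the scale is sent. Define
$$\ell(a)=\inf\{\inf I:\ I\in\mathcal I,\ \sup I>a\}\qquad(-\infty\le a<\infty).$$
Roughly, $\ell(a)$ is the lowest average that can be made to look better than $a$. Directly from the definition, $\ell$ is nondecreasing and right-continuous, and $\ell(a)\le a$. Statements from the scale satisfy
$$U_t>a\ \Longrightarrow\ L_t\ge\ell(a).\tag{1}$$
We write $\ell^2$ and $\ell^3$ for the iterates. For the scale of all intervals of length at most Δ, we have $\ell(a)=a-\Delta$.

A *claim* is a triple $(x,\theta,M)$, where $x$ is a rational mixed strategy, $\theta$ is a rational number called its *level*, and $M$ is a positive integer. It asserts, informally, that $x$ earns more than $\theta$, and that $M$ plays of $x$ make up for one bad stage. Enumerate all claims. The *score* of a claim is its place in the enumeration plus the number of times it has failed.

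**Strategy S\***

0. Play row 1 until the second date.
1. Let $s$ be the present date, $s'$ the preceding date, and $e=\max(U_{s'},U_s)$. Call a claim eligible if $\theta\ge e$ and $M^2\le s/(s-s')$. If none is eligible, play row 1 until the next date and repeat this step. Otherwise select the first eligible claim $(x,\theta,M)$ of least score.
2. Play $x$ until the next date $t$.
3. If $U_t>\theta$, the claim *succeeds*; go to 1.
4. The claim *fails* if either
   - some date $u\le s$ satisfies $U_t\le L_u$ and $t-s\ge\sqrt s+M(s-u)$, or
   - $t-s\ge\sqrt s+Ms$.

   In that case go to 1.
5. Go to 2.

The strategy requires no advance knowledge of the scale or of the dates. In Theorem 1, player II may choose the dates during play.

**Theorem 1.** *Let player I use S\*. In every game and against every strategy of player II, the following holds with probability one. If the dates are regular and all but finitely many statements belong to $\mathcal I$, then*
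$$\liminf_{t\to\infty}A_t\ \ge\ \sup_{\theta<v(G)}\ell^3(\theta).$$

A player who insists on more than $\ell^3(v)$ in games of value $v$ must give up on some games of arbitrarily high value.

**Theorem 2.** *Let $\mathcal I$ be any scale, and let every stage be a date. Let $v,w,V$ be real numbers with $w>\ell^3(v)$ and $V>v$. There are games $G^1,G^2,G^3$ with $r$ rows and values $v,v,V$ such that, against any strategy of player I, player II can do at least one of the following with positive probability:*

- *force $\liminf A_t<w$ in $G^1$ or in $G^2$;*
- *force $\limsup A_t<v$ in $G^3$.*

The condition on the dates cannot be dropped.

**Theorem 3.** *Suppose that each statement even lists all past payoffs exactly, and that one of the following holds.*

*(a) The dates are fixed in advance and are not regular.*

*(b) Player I chooses the dates, possibly adaptively, randomly and secretly. In every game and against every opponent, their expected number up to $T$ must be at most $N(T)$, where $\liminf N(T)/\log T<\infty$.*

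*Then for every $C\ge0$ there are two $r\times2$ games such that no strategy guarantees the value minus $C$ in both.*

**Corollary.** *Let the dates be fixed in advance, and let the scale consist of all intervals of length at most $\Delta\ge0$. If the dates are regular, then the least $C$ for which one strategy guarantees $v(G)-C$ in every game is $3\Delta$. Otherwise there is no such $C$.*

For the lower bound in the Corollary, apply Theorem 2 with $w=v-C$ and $V=v+|C|+1$.

Condition (b) is also sharp. Suppose that $N(T)/\log T\to\infty$, and put $\omega(T)=\inf_{T'\ge T}N(T')/\log T'$. The stages at which $\lfloor\omega(T)\log T\rfloor$ increases form a regular sequence of dates within the budget.

## 3. Proofs of the theorems

We use Azuma's inequality [3]: if $\xi_1,\dots,\xi_n$ are martingale differences with $|\xi_i|\le b$, and $\gamma>0$, then
$$\operatorname{Prob}\Big\{\sum\xi_i\ge\gamma n\Big\}\le e^{-\gamma^2n/(2b^2)}.$$

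### Proof of Theorem 1

Let $g\ge1$ bound the absolute values of the entries of $G$. For $1\le u\le t$,
$$|A_t-A_u|\le 2g(t-u)/t.\tag{2}$$
A *trial* is the stretch of play between consecutive executions of step 1. If no claim was eligible, we put $M=1$ for that trial.

Call $(x,\theta,M)$ *true* if there is $\gamma>0$ such that $M\gamma\ge2g$ and $x$ earns at least $\theta+2\gamma$ against every column. Every rational $\theta<v(G)$ is the level of a true claim.

**Lemma 1.** *With probability one, every true claim fails only finitely often.*

*Proof.* There are countably many claims, so fix a true one. Let $\xi_t$ be $X_t$ minus its conditional expectation given the past. Azuma's bounds for the events
$$\xi_{s+1}+\dots+\xi_{s+n}\le-\gamma n\qquad(s\ge1,\ n\ge\sqrt s)$$
have a finite sum. Hence, with probability one, every trial of the claim that starts at a sufficiently late date $s$ satisfies
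$$B_t-B_s\ge(\theta+\gamma)(t-s)$$
at all its stages $t\ge s+\sqrt s$.

Suppose that such a trial fails at $t$. Let $u$ be the date in the first clause of step 4, or let $u=0$ if the second clause applies. Put $b=U_t$. In either case $B_u\ge ub$. Since the claim did not succeed, $b\le\theta\le g$. Therefore
$$B_t-tb\ \ge\ -2g(s-u)+\gamma(t-s)\ \ge\ \gamma\sqrt s>0.$$
This contradicts $A_t\le U_t$. ∎

The rest of the argument is deterministic. Fix a play satisfying the conclusion of Lemma 1 and the hypotheses of the theorem. Fix a true claim, of level $\theta^*$. Its score is bounded by some $R$. Call a trial *low* if $e\le\theta^*$ at its start, and *high* otherwise.

**Lemma 2.** *All sufficiently late low trials use one of the first $R$ claims, and succeed. There are infinitely many high trials.*

*Proof.* By regularity $s/(s-s')\to\infty$, so the fixed true claim is eligible in every late low trial. The selected claim thus has score at most $R$, and is among the first $R$. Each failure raises a score, so only finitely many of these trials fail.

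Every trial ends, by the second clause of step 4. After a success at level $\theta$, the next trial has $e>\theta$. The levels therefore increase strictly along a run of consecutive late low trials, and such a run has length at most $R$. ∎

Consider a sequence of trials whose starting dates $s$ tend to infinity. We say that it is *anchored at* a real number $b$ if each of its trials has a date $u\le s$ with
$$L_u\ge b\qquad\text{and}\qquad M(s-u)=o(s).$$

**Lemma 3.** *Let a sequence of trials be anchored at $b$. Let $t$ be a date in one of them, where we include the starting date and exclude the final date. Then either $U_t>b$, or $t-u=o(s)$ uniformly in $t$. In both cases $A_t\ge\ell(b)-o(1)$.*

*Proof.* Suppose that $t-s\ge\sqrt s+M(s-u)$. Since the trial does not end at $t$, we have $U_t>L_u\ge b$, and (1) gives $A_t\ge\ell(b)$. Otherwise $t-u=o(s)$, and (2) gives $A_t\ge b-o(1)\ge\ell(b)-o(1)$. ∎

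Put $p=\ell(\theta^*)$ and $q=\ell(p)$. We must prove that $\liminf A_t\ge\ell(q)$, so we may assume that these numbers are finite.

**Assertion 4.** *The late high trials are anchored at $p$.*

*Proof.* One of the dates $u\in\{s',s\}$ has $U_u>\theta^*$, and hence $L_u\ge p$. Also
$$M(s-u)\le\sqrt{s(s-s')}=o(s).\qquad∎$$

**Assertion 5.** *The late low trials are anchored at $q$.*

*Proof.* Their values of $M$ are bounded, by Lemma 2. First consider a low trial that starts at $s$, immediately after a high trial. Let $u$ be the date anchoring that high trial. Apply Lemma 3 to its date $s'$. There are two cases.

- If $U_{s'}>p$, then $e>p$ and $L_{s'}\ge q$. The date $s'$ anchors the low trial.
- Otherwise $s'-u=o(s)$, and hence $s-u=o(s)$. Since $L_u\ge p\ge q$, the date $u$ anchors the low trial. By (2), $e\ge A_s\ge p-o(1)$.

In both cases the level of the selected claim is at least $p-o(1)$. It belongs to a fixed finite set, so eventually it is at least $p$.

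Now consider a low trial that follows a successful trial of level at least $p$. It starts with $U_s>p$. Thus $L_s\ge q$, the date $s$ anchors it, and its own level exceeds $p$. Induction along each run of low trials completes the proof. ∎

Lemma 3 and the two assertions give $A_t\ge\ell(q)-o(1)$ at all dates. By (2) and regularity, the same holds at all stages. Thus $\liminf A_t\ge\ell^3(\theta^*)$ for every rational $\theta^*<v(G)$. This proves Theorem 1.

### Proof of Theorem 2

If $w>v$, constant games will do. Assume that $w\le v$.

**Lemma 6.** *There are numbers $v=a_0>a_1>a_2>a_3$ with $a_3<w$, intervals $J_1,J_2,J_3\in\mathcal I$, and $\mu>0$ such that*
$$3\mu<a_{k-1}-a_k,\qquad J_k\supset[a_k-3\mu,\ a_{k-1}+3\mu]\qquad(k=1,2,3).$$

*Proof.* Choose $b_3\in(\ell^3(v),w)$. By right-continuity, choose $b_2>\ell^2(v)$ with $\ell(b_2)<b_3$, and then $b_1>\ell(v)$ with $\ell(b_1)<b_2$. Put $b_0=v$. Each term of $b_0,\dots,b_3$ after the first exceeds $\ell$ of its predecessor.

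Since $\ell$ is monotone, this property survives if we delete every term that is not smaller than all earlier terms. It also survives if we then insert intermediate terms. We obtain $v=a_0>a_1>a_2>a_3$ with $a_3<w$ and $a_k>\ell(a_{k-1})$. The definition of $\ell$ supplies $J_k$ with $\inf J_k<a_k$ and $\sup J_k>a_{k-1}$. Take $\mu$ small. ∎

We construct a *script*, consisting of three fictitious accounts and one sequence of statements that fits all three. We then construct games in which player II can make the real account follow a fictitious one.

Choose $\beta\in(0,1)$ and $Q$ such that
$$4\beta(v-a_2)\le\mu,\qquad Q\ge\frac{4(v-a_3)}{\beta},\qquad Q\ge\frac{(V-a_1)(v-a_2)}{\mu}.$$
Let $n_0\ge\max(Q/\mu,1/\beta)$ be an integer to be fixed later. Let $y_t$ be the probability with which player I chooses row 1 at stage $t$, given his earlier rows and statements. Define three disjoint *zones*
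$$Z^i=\{y:\ |y-i/4|<1/8\}\qquad(i=1,2,3).$$

The script keeps two nonnegative integer counters $D^1_t,D^2_t$, which are zero for $t\le n_0$. The first two fictitious averages, and their minimum, are
$$\alpha^i_t=v-QD^i_t/t\quad(i=1,2),\qquad m_t=\min(\alpha^1_t,\alpha^2_t).$$
After stage $n_0$ the script cycles through three phases.

- *Waiting.* Both counters increase by one if $y_t\in Z^3$, and otherwise stay fixed. The phase ends when $m_t\le a_2+\mu$.
- *Attack.* Each counter $D^i$ increases by one if $y_t\notin Z^i$, and otherwise stays fixed. The phase ends when $m_t\le a_3$.
- *Recovery.* The larger counter decreases by one, and both do if they are equal. The phase ends when both are zero.

The third average is $\alpha^3_t=\psi(m_t)$. Here $\psi$ is continuous, is affine on $[a_2,a_2+\mu]$, and satisfies
$$\psi(m)=a_2\quad(m\le a_2),\qquad \psi(m)=a_1+\frac{V-a_1}{Q}(v-m)\quad(a_2+\mu\le m\le v).$$
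The scripted statement is $J_1$ if $m_t\ge a_1$, is $J_2$ if $a_2\le m_t<a_1$, and is $J_3$ if $m_t<a_2$.

Let $d^i_t=t\alpha^i_t-(t-1)\alpha^i_{t-1}$ be the fictitious payoffs. They depend on $y_1,\dots,y_t$, so player II can compute them before stage $t$ is played.

**Lemma 7.** *Every attack and every recovery ends. Moreover:*

*(i) The scripted statement contains $[\alpha^i_t-\mu,\alpha^i_t+\mu]$ for $i=1,2,3$.*

*(ii) All $|d^i_t|$ are bounded by a constant $K\ge\max(|v|,|V|)$, independent of $n_0$ and of player I's strategy.*

*(iii) For $i=1,2$, we have $d^i_t\ge v$ whenever $y_t\in Z^i$. In a waiting phase that never ends, $d^3_t=V$ whenever $y_t\in Z^3$.*

*Proof.* Let an attack begin after stage $s$. At each of its stages at least one counter increases. After $n\ge\beta s$ of its stages, therefore,
$$m_{s+n}\le v-\frac{Qn}{2(s+n)}\le v-\frac{Q\beta}{4}\le a_3.$$
So the attack lasts at most $\lceil\beta s\rceil\le2\beta s$ stages. The recovery makes the counters equal within as many further stages, and then reduces both to zero.

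(i) In this cycle the counters can differ only at stages $s<t\le(1+4\beta)s$. While they differ, both are at least their common value at $s$. At those stages
$$\max(\alpha^1_t,\alpha^2_t)\le v-\frac{v-a_2-\mu}{1+4\beta}\le a_2+2\mu.$$
When the counters are equal, $\alpha^1_t=\alpha^2_t=m_t$.

Next, $m_t<m_{t-1}$ is possible only when a counter increases. This requires $m_{t-1}>a_3$, and the decrease is at most $Q/t\le\mu$. Hence $a_3-\mu\le m_t\le v$ always.

Finally, $\alpha^3_t$ lies in $[a_1,a_1+\mu]$ when $J_1$ is sent, lies in $[a_2,a_1+\mu]$ when $J_2$ is sent, and equals $a_2$ when $J_3$ is sent. Thus, whenever $J_k$ is sent, all three averages lie in $[a_k-2\mu,a_{k-1}+2\mu]$.

(ii) For $i=1,2$ we have $d^i_t\in\{v-Q,v,v+Q\}$. Since the averages are bounded, $|m_t-m_{t-1}|=O(1/t)$. Since $\psi$ is bounded and Lipschitz,
$$d^3_t=\psi(m_{t-1})+t\big(\psi(m_t)-\psi(m_{t-1})\big)$$
is bounded too.

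(iii) The counter $D^i$ never increases when $y_t\in Z^i$. In a waiting phase that never ends, and at the stage preceding it,
$$t\alpha^3_t=a_1t+(V-a_1)D^1_t.$$
This increases by $V$ when $y_t\in Z^3$. ∎

We now define the games. Rows $3,\dots,r$ are copies of row 2, so a column is an affine function of the probability $y$ of row 1. Put $v_1=v_2=v$ and $v_3=V$. The game $G^i$ has the four columns
$$v_i,\qquad K,\qquad v_i+16K(y-i/4),\qquad v_i-16K(y-i/4).$$

To $G^3$ we add finitely many *extra* columns. For each multiple $b$ of $\mu/2$ with $|b|\le K+\mu$, and for each of rows 1 and 2, one extra column pays $b$ in that row. Its entry in the other row is so large that the column pays at least $V$ at $y=3/4$.

The strategy $y=i/4$ and the constant column $v_i$ show that $v(G^i)=v_i$. By mixing columns, player II can produce any expected payoff in $[v_i,K]$. If $y\notin Z^i$, he can produce any expected payoff in $[-K,K]$. By Lemma 7, he can always produce the expected payoff $d^i_t$ in $G^1$ and $G^2$. In $G^3$ he can do so throughout a waiting phase that never ends.

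Below, player II sends the scripted statements as long as they are true. If one would be false, he abandons the script and sends arbitrary true statements. We consider only events on which this never happens. To compute their probabilities we may pretend that the scripted statements are always sent. Player I's rows then have a law $P$ that does not depend on the game or on the columns used.

Let $\xi_t$ again be $X_t$ minus its conditional expectation. By Azuma's inequality, $t^{-1}\sum_{u\le t}\xi_u\to0$ with probability one. Also, conditionally on any history of length $n$,
$$\operatorname{Prob}\Big\{\Big|\sum_{u=n+1}^t\xi_u\Big|>\frac{\mu t}{2}\ \text{ for some }t>n\Big\}\le\varepsilon_n,\tag{3}$$
where $\varepsilon_n\to0$ depends only on $\mu$ and the three games. Fix $n_0$ so large that $\varepsilon_{n_0}\le1/4$.

*Case 1: with $P$-probability one there are infinitely many attacks.* Then for some $i\in\{1,2\}$, the event that $\alpha^i_t\le a_3$ infinitely often has probability at least $1/2$. In $G^i$, let player II use the constant column $v$ through stage $n_0$, and produce the expected payoffs $d^i_t$ thereafter. Then
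$$B_t-t\alpha^i_t=\sum_{n_0<u\le t}\xi_u.$$
By (3) and Lemma 7(i), with probability at least $1/4$ all scripted statements are true and $\liminf A_t\le a_3<w$.

*Case 2: with $P$-probability $\pi>0$ there are finitely many attacks.* Let $E_n$ be the event that all stages after $n$ belong to one waiting phase. Choose $n$ with $P(E_n)>\pi/2>\varepsilon_n$. There is a sequence $h$ of $n$ rows with $P(h)>0$ and $P(E_n\mid h)>\pi/2$.

In $G^3$, let player II bet on $h$. At each stage $t\le n$ he uses the extra column which, if player I follows $h$, brings the balance to $t\alpha^3_t$ rounded down to a multiple of $\mu/2$. After stage $n$ he produces the expected payoff $d^3_t$ whenever this is possible.

The event that $h$ and $E_n$ occur, while the event in (3) does not, has probability at least
$$P(h)\big(P(E_n\mid h)-\varepsilon_n\big)>0.$$
On it, $|B_t-t\alpha^3_t|\le\mu/2+\mu t/2\le\mu t$ for every $t$, so all scripted statements are true. Almost surely on this event, $\limsup A_t\le a_1+\mu<v$. This proves Theorem 2.

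### Proof of Theorem 3

For $0<\delta\le1$, consider the windows $W(s)=\{s+1,\dots,s+\lceil\delta s\rceil\}$. We can choose $\delta$, depending only on the dates or on $N$, so that in any game and against any opponent,
$$\operatorname{Prob}\{W(s)\text{ contains no date}\}\ge1/2\quad\text{for infinitely many }s.\tag{4}$$
In case (a) this is immediate. In case (b), there are $(1+o(1))\log T/\log(1+\delta)$ disjoint windows before $T$. If (4) failed, the expected number of dates up to $T$ would be at least asymptotically half this number. For small $\delta$ this violates the budget.

Consider the games
$$G=\begin{bmatrix}0&0\\H&-K\end{bmatrix},\qquad G'=\begin{bmatrix}0&K'\\H&-K\end{bmatrix},$$
with any further rows equal to row 2. Here $H=8(C+1)/\delta$ and $K=2(H+2C+2)/\delta$, and $K'$ is so large that $v(G')\ge H-1$. Thus
$$v(G)=0,\qquad v(G')-C\ge(1-\delta/8)H.$$
Suppose that player I guarantees $v(G')-C$ in $G'$.

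**Assertion 8.** *Let player II use, in $G$, a fixed sequence of columns in which column 2 appears finitely often. Then with probability one the stages at which row 1 is played have upper density at most $\delta/8$.*

*Proof.* The corresponding assertion in $G'$ follows from the assumed guarantee. Let column 2 be absent after stage $n$, and let $h$ be any sequence of $n$ rows. In $G'$, use the given columns, but substitute column 1 wherever $h$ has row 1. On plays beginning with $h$, player I receives the same payoffs in the two games. So the event that play begins with $h$ and the density exceeds $\delta/8$ has probability zero in $G$ as well. Sum over $h$. ∎

We choose successive windows in which player II uses column 2 of $G$. Elsewhere he uses column 1. Suppose that finitely many windows have been chosen, and for the moment let him use column 1 forever afterwards. By (4) and Assertion 8, there is a later window $W(s)$ for which the following event has probability at least $1/3$: the window contains no date, and row 1 is played in it at most $\delta s/2$ times.

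Add this window. Changing columns in or after the window does not affect the probability of the event, because player I learns nothing of the change before his next statement. On the event, the balance at the end $t\le2s$ of the window satisfies
$$B_t\le Hs-K\delta s/2=-2(C+1)s\le-(C+1)t.$$
Under the resulting infinite sequence of columns, each of these events has probability at least $1/3$. With probability at least $1/3$, therefore, infinitely many of them occur, and then $\liminf A_t\le v(G)-C-1$. This proves Theorem 3.

## 4. Discussion

Two of the three losses can be avoided by a player who knows a bound on the payoffs and accepts a small risk. By the proposition in the appendix, with regular dates and intervals of length at most Δ he can obtain $v(G)-\Delta-\eta$ with probability at least $1-\eta$, for any $\eta>0$. The coefficient of Δ is again best possible in general. Knowledge of a bound does not help by itself, since Theorem 2 involves only three games. For a sufficiently large known bound, the optimal loss thus jumps from Δ to 3Δ when an arbitrarily small risk is replaced by none.

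The way in which the intervals overlap also matters. If the average is rounded down to an integer, then $\ell(a)=\lfloor a\rfloor$ and $\ell^3=\ell$. Strategy S\* then guarantees the largest integer strictly below the value, and loses at most one. Arbitrary intervals of the same length cost three. If positive averages are reported by intervals $[a,\rho a]$, then S\* guarantees $v(G)/\rho^3$ in games of positive value.

If the lengths of the intervals tend to zero, however slowly, then with regular dates Theorem 1 gives the full value. It is essential here that the accuracy be stated. It is not enough to receive, after every stage, a number whose error is merely known to tend to zero. To see this, consider
$$G=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}.$$
Let player II use column 1 when the balance is zero and column 2 when it is negative, and report the exact average. If player I guarantees $v(G)=0$, then $A_t\to0$ with probability one. Player II can use the same columns and reports in $-G$. The errors then tend to zero, and so does the average payoff, although $v(-G)=1$.

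Two questions remain open. For a general scale, the bounds in Theorems 1 and 2 differ at the points where $\ell^3$ jumps, of which there are at most countably many. Also, we have not determined the optimal loss for a player who accepts a small risk but knows no bound on the payoffs.

## Appendix

Part (i) below adapts the search in order of decreasing value used in [9].

**Proposition.** *Let $\mathcal I$ be any scale.*

*(i) Given $g,\eta>0$, player I has a strategy with the following property. In every game with entries in $[-g,g]$, and for any infinite sequence of dates, with probability at least $1-\eta$ we have $A_t\ge\ell(v(G)-\eta)$ at all sufficiently late dates. If the dates are regular, the same bound holds for $\liminf A_t$ over all stages.*

*(ii) Given real $v$ and $w>\ell(v)$, there are two games of value $v$ with the following property. Against any strategy of player I, even if every stage is a date, player II can force $\liminf A_t<w$ with probability at least $1/4$ in one of them.*

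*Proof.* (i) Using sufficiently fine grids, choose a finite list of pairs $(x,\theta)$ such that every game with entries in $[-g,g]$ has a *good* pair. By this we mean that $\theta\ge v(G)-\eta$ and that $x$ earns at least $\theta+\eta/2$ against every column. Order the list by decreasing $\theta$.

After an initial $s_0$ stages, play the pairs in turn. A pair begun after stage $s$ is abandoned at the first date $t\ge s^2$ with $U_t\le\theta$. If the list is exhausted, play arbitrarily.

If a good pair is reached, then while it is played,
$$B_t\ge-gs+(\theta+\eta/2)(t-s)+\sum_{u=s+1}^t\xi_u.$$
Take $s_0$ large in terms of $g$ and $\eta$. By Azuma's inequality, with conditional probability at least $1-\eta$ the right side exceeds $\theta t$ for all $t\ge s^2$. So with probability at least $1-\eta$ the search stops at the good pair or earlier. All late statements then have $U_t>v(G)-\eta$, and (1) and (2) give the conclusions.

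(ii) We may assume that $w\le v$. Choose $a\in(\ell(v),w)$, $\mu>0$ and $J\in\mathcal I$ with $J\supset[a-2\mu,v+2\mu]$. Put $Q=4(v-a)$ and $\alpha^i_t=v-QD^i_t/t$ for $i=1,2$.

Use a script that always sends $J$. The counters are zero through a stage $n_0\ge Q/\mu$. Thereafter $D^i$ increases by one if $y_t\notin Z^i$ and $\alpha^i_{t-1}>a$, and otherwise stays fixed. Both averages remain in $[a-\mu,v]$.

On every play there is an $i\in\{1,2\}$ for which the stages with $y_t\notin Z^i$ have upper density at least $1/2$. If $\alpha^i_t>a$ held eventually, we would obtain $\liminf\alpha^i_t\le v-Q/2<a$, a contradiction. Hence, for some fixed $i$, with probability at least $1/2$ we have $\alpha^i_t\le a$ infinitely often.

Define $G^1$ and $G^2$ as in the proof of Theorem 2, with $K=|v|+Q$, and take $n_0$ large. The argument of Case 1 of that proof gives the conclusion. ∎
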